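# On Sub-Gaussian Multilevel Estimators with Nearly Minimal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a linear combination of the expectations of $L$ correlated model outputs under a fixed computational budget. The sample allocation optimal best linear unbiased estimator (SAOB) of Schaden and Ullmann minimizes the variance among linear unbiased estimators, but its error can have polynomial tails. Assuming only a known upper bound for the model covariance matrix, we construct a nonlinear estimator whose mean square error is within a factor $1+\eta$ of the minimal variance. Its deviations obey a Gaussian bound with the same variance and the optimal leading constant, simultaneously for a range of failure probabilities $\delta$. The budget must cover a number of joint evaluations of all models of order $\eta^{-2}+\eta^{-1}\log(1/\delta)$. This number does not depend on $L$, the covariance or the model costs, and both terms are necessary in the worst case. The lower bounds hold for all estimators, including biased and adaptive ones. We also determine the cost of the SAOB at every accuracy up to a factor of four.

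**Key words.** Uncertainty quantification, multilevel Monte Carlo, best linear unbiased estimator, sample allocation, heavy tails, minimax optimality

**AMS subject classifications.** 65C05, 62J05, 62C20, 62G35

## 1. Introduction

A Monte Carlo computation is usually run once, and its user wants the result to be accurate with high probability. When the output of interest comes from an expensive model, *multilevel estimators* lower the cost by also evaluating cheaper, correlated models. Well-known examples are multilevel Monte Carlo (MLMC) [8], multifidelity Monte Carlo (MFMC) [16] and approximate control variates [9]. All of them are designed to make the variance small.

Schaden and Ullmann [19] identified the best estimator of this kind. They group the models that share an input, form the best linear unbiased estimator (BLUE), and optimize the number of samples per group. By [19, Theorem 3.2], the resulting SAOB has the smallest variance of all linear unbiased estimators with cost at most $p$. If the sample numbers may be fractional, the minimal variance is $\Gamma/p$, where the constant $\Gamma$ can be computed by conic programming [3, 4]. Cowen-Breen et al. [3, Theorem 2] showed that the SAOB is minimax for the mean square error among all estimators with a fixed allocation. Dixon et al. [7] studied the cost of learning the covariance matrix.

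These results leave two questions open. The first concerns *confidence*. If only second moments exist, the error of the SAOB at confidence $1-\delta$ can grow like $\delta^{-1/2}$. Central limit theorems [3, 11] give Gaussian behavior in the limit, but no bound at a finite budget. For a single i.i.d. sample, Catoni [2] and Lee and Valiant [13] attain the Gaussian factor $\sqrt{2\log(1/\delta)}$ with estimators tuned to $\delta$; see also [21]. Devroye et al. [6] cover many values of $\delta$ at once, with a larger constant or under a kurtosis bound. Applying such estimators group by group does not solve the multilevel problem. A union bound adds the standard deviations of the groups instead of their variances, which loses up to a factor $\sqrt L$. Moreover, each group then needs about $\log(1/\delta)$ samples, whereas the optimal allocation may give it less than one.

The second question is *how large the budget must be* for $\Gamma/p$ to be attainable. Let $W$ be the cost of evaluating all models once. The relaxed optimum needs at most $L$ groups [19, Theorem 3.6], so rounding up costs at most $LW$, as in [20]. General rounding results for experimental designs [1] also require a budget that grows with the dimension. For rounding in MFMC, see [10, 14].

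We answer both questions with bounds that are independent of $L$. Suppose that an upper bound for the covariance matrix is known, and let $c$ denote a large absolute constant. For $\eta\in(0,1]$ and $p\ge cW/\eta^2$ we construct an estimator with mean square error at most $(1+\eta)\Gamma/p$. For every $\delta\ge\exp(-\eta p/(cW))$, its error is at most

$$
\Big(\sqrt{2\log(1/\delta)}+c\sqrt{\log(2/\eta)}\Big)\sqrt{(1+\eta)\Gamma/p}
$$

with probability at least $1-\delta$. The estimator does not depend on $\delta$.

The idea is to spend a few joint evaluations on a single center for all groups. The center need not be accurate for each group. It only has to be accurate on average, in a seminorm defined by the BLUE, and this costs a number of evaluations that is independent of $L$. After centering, the groups can be drawn at random, and all residuals can be damped together.

Several ingredients are known. Centering is the device of the difference estimator in two-phase sampling [18], and stratified random levels appear in [22]. The center combines the majority rule of Nemirovski and Yudin (see [12]) with Lepski's method, as used in [6]. Down-weighting residuals around a preliminary estimate follows [13]. Our weights have the form used in empirical likelihood [15], and we analyze them by exponential moments as in [2], with an inequality of Delyon [5].

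This paper contributes: (i) a conversion of any fractional allocation into a sub-Gaussian estimator with the variance of its BLUE, at an additive cost (Theorem 2.5); (ii) an estimator that is nearly minimax both in mean square and at high confidence (Theorem 3.3); (iii) dimension-free bounds for the variance and cost of the SAOB (Theorem 3.1, Corollary 3.2); and (iv) lower bounds for the budget that any estimator needs to achieve (ii).

Section 2 defines and analyzes the estimator, and Section 3 optimizes the allocation. Section 4 contains the lower bounds. Section 5 compares the estimator with others, and Section 6 concludes.

## 2. Multilevel sub-Gaussian estimator

Let $Z=(Z_1,\dots,Z_L)^T$ be the vector of model outputs and $\mu:=\mathbb E[Z]$. We wish to estimate $\alpha^T\mu$ for a given $\alpha\in\mathbb R^L\setminus\{0\}$. We are given a positive definite matrix $C$, and $\mathcal P$ denotes the set of all distributions of $Z$ with $\operatorname{Cov}(Z)\preceq C$. One evaluation of $Z_\ell$ costs $w_\ell>0$, and $W:=\sum_\ell w_\ell$.

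Let $\omega_1,\omega_2,\dots$ be i.i.d. inputs. An *estimator with budget $p$* successively selects pairs $(i,\ell)$, observes $Z_\ell(\omega_i)$ and pays $w_\ell$. Its selections and its output are measurable functions of the earlier observations and an independent random seed. The total cost must be at most $p$ on every run.

We use the notation of [19]. The *model groups* $S^1,\dots,S^K$, $K=2^L-1$, are the non-empty subsets of $\{1,\dots,L\}$. The group $S^k$ has cost $W^k:=\sum_{\ell\in S^k}w_\ell$, restriction matrix $R^k$, prolongation matrix $P^k:=(R^k)^T$ and covariance bound $C^k:=R^kCP^k$. For an allocation $m\in\mathbb R^K_{\ge0}$ we set $\operatorname{Cost}(m):=\sum_km^kW^k$ and

$$
\Psi(m):=\sum_{k=1}^Km^kP^k(C^k)^{-1}R^k,\qquad J(m):=\sup_{\zeta\in\mathbb R^L}\big(2\alpha^T\zeta-\zeta^T\Psi(m)\zeta\big).\tag{2.1}
$$

Thus $J(m)=\alpha^T\Psi(m)^{-1}\alpha$ if $\Psi(m)$ is regular, and $J(m)<\infty$ if and only if $\alpha$ is in the range of $\Psi(m)$. For integer $m$ and $\operatorname{Cov}(Z)=C$, the number $J(m)$ is the variance of the BLUE [19, Theorem 2.7].

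### 2.1. Definition of the estimator

Fix an allocation $m$ with $V:=J(m)<\infty$, an integer $t\ge1$ and a number $s\ge0$. Choose $\zeta$ with $\Psi(m)\zeta=\alpha$, and let $\gamma^k:=P^k(C^k)^{-1}R^k\zeta$. Then $\gamma^k$ is supported in $S^k$, and

$$
\sum_km^k\gamma^k=\alpha,\qquad\sum_km^k(\gamma^k)^TC\gamma^k=\zeta^T\Psi(m)\zeta=V.\tag{2.2}
$$

We define a seminorm on $\mathbb R^L$ by $\|\nu\|^2:=V^{-1}\sum_km^k((\gamma^k)^T\nu)^2$. By (2.2), $\mathbb E\|Z-\mu\|^2\le1$ for every distribution in $\mathcal P$.

**Samples.** We evaluate all models at $t$ inputs, which we call the *pilot*. The remaining groups are drawn at random. Number the groups so that $W^1\ge\dots\ge W^K$, and place consecutive half-open intervals of lengths $m^1,\dots,m^K$ on $[0,\infty)$, starting at zero. For $i=1,\dots,n:=\lceil\sum_km^k\rceil$ draw $\xi_i$ uniformly from $[i-1,i)$, independently. If $\xi_i$ lies in the $k$th interval, we set $k_i:=k$ and evaluate $S^k$ at a fresh input $\omega_i$. If it lies in no interval, we evaluate nothing and set $\gamma^{k_i}:=0$. By construction,

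$$
\sum_{i=1}^n\mathbb P(k_i=k)=m^k.\tag{2.3}
$$

*Example* 2.1. Let the groups $\{2,3\}$, $\{1,2\}$ and $\{1\}$, in order of decreasing cost, have sample numbers $0.4$, $1.3$ and $2.3$. Then $n=4$. The first sample uses $\{2,3\}$ with probability $0.4$ and $\{1,2\}$ otherwise. The second uses $\{1,2\}$ with probability $0.7$ and $\{1\}$ otherwise. The last two use $\{1\}$.

**Residuals.** For a center $\nu\in\mathbb R^L$ let $u_i(\nu):=V^{-1/2}(\gamma^{k_i})^T(Z(\omega_i)-\nu)$. For fixed $\nu$ these variables are independent, and (2.2) and (2.3) give

$$
\sum_i\mathbb E[u_i(\nu)]=V^{-1/2}\alpha^T(\mu-\nu),\qquad\sum_i\mathbb E[u_i(\nu)^2]\le1+\|\nu-\mu\|^2.\tag{2.4}
$$

With the pilot mean $\bar\nu$ we define

$$
\widehat\mu^{\rm lin}:=\alpha^T\bar\nu+\sqrt V\sum_iu_i(\bar\nu).
$$

For the nonlinear estimator we assume $t\ge3000$ and put $b:=t/3000$. We replace the pilot mean and the sum by robust versions.

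**Center.** For each $j=1,\dots,t$ form $j$ disjoint blocks of $\lfloor t/j\rfloor$ pilot samples, and call their averages the *$j$-means*. Let $r_j(\nu)$ be the smallest radius such that more than $j/2$ of the $j$-means lie within this distance of $\nu$, in the seminorm $\|\cdot\|$. Let $\rho_j:=\sqrt{72j/t}$. We say that $\nu$ is *admissible at level $j$* if $r_i(\nu)\le2\rho_i$ for $i=j,\dots,t$.

Among all block averages, let $\widehat\nu$ be one that is admissible at the smallest possible level. If none is admissible at any level, let $\widehat\nu$ be a block average that minimizes $r_t$. Ties are broken in a fixed order.

**Damped sum.** For $u\in\mathbb R^n$ and $\lambda\ge0$ let $v_i(\lambda):=\lambda u_i^2/(1+\lambda u_i^2)$ and

$$
T_\lambda:=\sum_i(1-v_i(\lambda))u_i,\qquad G_\lambda:=\sum_i(1-v_i(\lambda))u_i^2,\qquad H_\lambda:=\sum_iv_i(\lambda)^2.
$$

Let $\Lambda$ consist of the numbers $b,\frac45b,(\frac45)^2b,\dots$, up to and including the first one that is at most $1$. If $G_0\le1$, set $\widehat\lambda:=0$. Otherwise let $\widehat\lambda$ be the largest $\lambda\in\Lambda$ with

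$$
\lambda(1-G_\lambda)\le1+H_\lambda/4.\tag{2.5}
$$

The smallest element of $\Lambda$ satisfies (2.5), so $\widehat\lambda$ exists. We write $T(u):=T_{\widehat\lambda}$.

Finally, let $\widehat\mu^{\rm rob}:=\alpha^T\widehat\nu+\sqrt V\,T(u(\widehat\nu))$. Our estimator is

$$
\widehat\mu^{\rm SG}:=\text{the point of }\big[\widehat\mu^{\rm rob}-s\sqrt V,\ \widehat\mu^{\rm rob}+s\sqrt V\big]\text{ closest to }\widehat\mu^{\rm lin}.\tag{2.6}
$$

### 2.2. Properties of the estimator

Throughout this subsection the distribution of $Z$ is an arbitrary element of $\mathcal P$.

**Lemma 2.2** (Linear part). *Let $t\ge1$. On every run the evaluations cost at most $\operatorname{Cost}(m)+(t+1)W$. Given $k_1,\dots,k_n$, the estimator $\widehat\mu^{\rm lin}$ is linear and unbiased. Moreover,*

$$
\mathbb E[(\widehat\mu^{\rm lin}-\alpha^T\mu)^2]\le(1+1/t)V.
$$

*Proof.* Let $f$ be equal to $W^k$ on the $k$th interval and zero beyond the last interval. Then $f$ is non-increasing and has integral $\operatorname{Cost}(m)$. We have $f(\xi_1)\le W$, and $f(\xi_i)\le\int_{i-2}^{i-1}f$ for $i\ge2$. Adding the pilot gives the cost bound.

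Conditional linearity and unbiasedness follow from the definition and $\mathbb E[\bar\nu]=\mu$. If we condition on the pilot instead, (2.4) shows that $\widehat\mu^{\rm lin}$ has mean $\alpha^T\mu$ and variance at most $V(1+\|\bar\nu-\mu\|^2)$. Since $\mathbb E\|\bar\nu-\mu\|^2\le1/t$, the claim follows. ∎

**Lemma 2.3** (Center). *Let $t\ge3000$ and $D:=\|\widehat\nu-\mu\|^2$. There is an event $E$, determined by the pilot, such that*

$$
\mathbb P(E^c)\le\tfrac32\,3^{-t},\qquad\mathbb E[e^{3bD}1_E]\le8.
$$

*Furthermore, $\mathbb E[(bD)^4]$ is bounded by an absolute constant.*

*Proof.* The squared distance of a $j$-mean from $\mu$ has expectation at most $2j/t$. If $r_j(\mu)>\rho$, then at least $j/2$ of these independent means are farther than $\rho$ from $\mu$. Markov's inequality and a union bound give

$$
\mathbb P(r_j(\mu)>\rho)\le\big(8j/(t\rho^2)\big)^{j/2}.\tag{2.7}
$$

Let $E_j$ be the event that $r_i(\mu)\le\rho_i$ for $i=j,\dots,t$, and let $E:=E_t$. These events increase with $j$, and (2.7) yields $\mathbb P(E_j^c)\le\frac32 3^{-j}$.

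Two majorities of the $j$-means intersect. Together with the triangle inequality this gives

$$
\|\nu-\mu\|\le r_j(\nu)+r_j(\mu),\qquad r_j(\nu)\le r_j(\mu)+\|\nu-\mu\|.\tag{2.8}
$$

On $E_j$ some $j$-mean is within $\rho_j$ of $\mu$, and by (2.8) it is admissible at level $j$. Hence $\widehat\nu$ is admissible at level $j$ as well, and (2.8) gives $D\le9\rho_j^2=648j/t$. Thus $e^{3bD}\le2^j$ on $E_j$, and

$$
\mathbb E[e^{3bD}1_E]\le2+\sum_{j\ge2}2^j\cdot\tfrac32\,3^{-(j-1)}=8.
$$

In particular, $\mathbb E[(bD)^41_E]$ is bounded.

Some $t$-mean is always within $r_t(\mu)$ of $\mu$. Therefore both cases in the definition of $\widehat\nu$ give $r_t(\widehat\nu)\le2\max\{\rho_t,r_t(\mu)\}$, and so $D\le9\max\{72,r_t(\mu)^2\}$. By (2.7), $\mathbb P(r_t(\mu)^2>y)\le(8/y)^9$ for $y\ge8$. Hence $\mathbb E[D^8]$ is bounded by an absolute constant. The Cauchy–Schwarz inequality now bounds $\mathbb E[(bD)^41_{E^c}]$ by a constant multiple of $t^43^{-t/2}$. ∎

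The next lemma allows the residuals to have different distributions, and it tolerates an error in the center.

**Lemma 2.4** (Damped sum). *Let $b\ge1$ and $D\ge0$. Let $u_1,\dots,u_n$ be independent with $\sum_i\mathbb E[u_i^2]\le1+D$, and put $\theta:=\sum_i\mathbb E[u_i]$. Then*

$$
\mathbb E\big[e^{a(T(u)-\theta)}\big]\le24000\,e^{a^2/2+3bD}\qquad\text{for all }a\in\mathbb R\text{ with }a^2\le6b.
$$

*Proof.* We first treat a fixed $\lambda$, then examine the choice of $\widehat\lambda$, and finally sum over $\Lambda$.

*Step 1.* For $z\in\mathbb R$ we have $1+z+z^2/3\ge1/4$ and

$$
e^{z-z^2/6}\le1+z+z^2/3.
$$

This is the inequality from [5]. It holds because $\log(1+z+z^2/3)-z+z^2/6$ vanishes at zero and has derivative $z^3/(9+9z+3z^2)$.

For $y\ge0$ let $v:=y/(1+y)$ and $\varphi(y):=y^2/(1+y)=(1+y)v^2$, and define

$$
F(z,y):=\exp\big((1-v)(z-z^2/6)+v+v^2/4\big).
$$

By convexity and $v=(1-v)y$, we have $e^{(1-v)(z-z^2/6)}\le(1-v)(1+z+z^2/3+y)$. Since $(1-v)e^v\le e^{-v^2/2}$, it follows that

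$$
F(z,y)\le e^{-v^2/4}(1+z+z^2/3+y).
$$

Now use $1-e^{-v^2/4}\ge v^2/5$ and $1+z+z^2/3+y\ge(1+y)/4$ for the first bound below, and $z-z^2/6\le3/2$ for the second:

$$
F(z,y)\le1+z+z^2/3+y-\varphi(y)/20,\qquad F(z,y)\le e^{3/2}.\tag{2.9}
$$

Fix $\lambda\in[0,b]$. Let $F_i:=F(au_i,\lambda u_i^2)$ and $M_\lambda:=\sum_i\mathbb E[\varphi(\lambda u_i^2)]$. Because $\sum_iv_i(\lambda)=\lambda G_\lambda$, we have

$$
\Pi_\lambda:=\prod_iF_i=\exp\big(aT_\lambda-a^2G_\lambda/6+\lambda G_\lambda+H_\lambda/4\big).
$$

Put $A:=a\theta+a^2/3+3bD$. By (2.9) and $a^2/3+\lambda\le3b$,

$$
\sum_i(\mathbb E[F_i]-1)\le A+\lambda-M_\lambda/20.
$$

Omitting one index increases the left-hand side by at most one. Moreover, $\mathbb E[v_i(\lambda)^2F_i]\le e^{3/2}\mathbb E[\varphi(\lambda u_i^2)]$. Independence therefore gives

$$
\mathbb E[\Pi_\lambda]\le e^{A+\lambda},\qquad\mathbb E[H_\lambda\Pi_\lambda]\le e^{5/2}M_\lambda e^{-M_\lambda/20}\,e^{A+\lambda}.\tag{2.10}
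$$

*Step 2.* We claim that

$$
0<\widehat\lambda<b\quad\text{implies}\quad G_{\widehat\lambda}<1\ \text{ and }\ H_{\widehat\lambda}\ge1/7.\tag{2.11}
$$

In this case $\lambda':=\frac54\widehat\lambda$ belongs to $\Lambda$ and violates (2.5). A direct calculation shows that

$$
\lambda'(G_{\widehat\lambda}-G_{\lambda'})=\tfrac14\sum_iv_i(\widehat\lambda)v_i(\lambda')\le H_{\lambda'}/4.
$$

Hence $\lambda'(1-G_{\widehat\lambda})>1$, and so $G_{\widehat\lambda}<1$. Since $G_0>1$, the violation of (2.5) also gives

$$
1<\lambda'(G_0-G_{\lambda'})=\sum_i\frac{v_i(\lambda')^2}{1-v_i(\lambda')}.
$$

If $H_{\lambda'}\le1/4$, then every $v_i(\lambda')\le1/2$ and the last sum is at most $1/2$, which is a contradiction. Thus $H_{\lambda'}>1/4$. Together with $v_i(\widehat\lambda)\ge\frac45v_i(\lambda')$ this proves (2.11).

Next we show that

$$
e^{aT(u)}\le e^{a^2/6+1-\widehat\lambda}\,\Pi_{\widehat\lambda}.\tag{2.12}
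$$

This is equivalent to $1+H_{\widehat\lambda}/4+(\widehat\lambda-a^2/6)(G_{\widehat\lambda}-1)\ge0$. If $G_{\widehat\lambda}\le1$, it follows from (2.5), which also holds for $\widehat\lambda=0$. If $G_{\widehat\lambda}>1$, then $\widehat\lambda=b\ge a^2/6$ by (2.11), and it holds as well.

*Step 3.* By (2.11) and (2.12),

$$
e^{aT(u)}\le e^{a^2/6+1}\Big(\Pi_0+e^{-b}\Pi_b+7\sum_{\lambda\in\Lambda}e^{-\lambda}H_\lambda\Pi_\lambda\Big).
$$

The function $\varphi(y)/y$ is increasing, so $M_{4\lambda/5}\le\frac45M_\lambda$. The intervals $(\frac45M_\lambda,M_\lambda]$, $\lambda\in\Lambda$, are therefore disjoint, and

$$
\sum_{\lambda\in\Lambda}M_\lambda e^{-M_\lambda/20}\le5\int_0^\infty e^{-y/20}\,dy=100.
$$

Now (2.10) gives $\mathbb E[e^{aT(u)}]\le e(2+700e^{5/2})\,e^{a^2/6+A}$, and $e(2+700e^{5/2})<24000$. ∎

We can now state the properties of $\widehat\mu^{\rm SG}$ for an arbitrary allocation. In the rest of the paper $c_0:=4\cdot10^5$.

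**Theorem 2.5.** *Let $m\in\mathbb R^K_{\ge0}$ with $V=J(m)<\infty$, let $t\ge3000$ be an integer, and let $0\le s\le\sqrt{t/500}$. Then $\widehat\mu^{\rm SG}$ costs at most $\operatorname{Cost}(m)+(t+1)W$. For every distribution in $\mathcal P$ it satisfies*

$$
\mathbb P\big(|\widehat\mu^{\rm SG}-\alpha^T\mu|>(x+s)\sqrt V\big)\le c_0e^{-x^2/2}\qquad\text{for all }0\le x\le\sqrt{t/500},\tag{2.13}
$$

$$
\mathbb E[(\widehat\mu^{\rm SG}-\alpha^T\mu)^2]\le\big(1+1/t+c_1e^{-s^2/4}\big)V,\tag{2.14}
$$

*where $c_1\ge1$ is an absolute constant.*

*Proof.* The cost bound is in Lemma 2.2. Let $\Delta:=(\widehat\mu^{\rm rob}-\alpha^T\mu)/\sqrt V$. Given the pilot, (2.4) shows that Lemma 2.4 applies to $u(\widehat\nu)$ with $D=\|\widehat\nu-\mu\|^2$, and that $\Delta=T(u(\widehat\nu))-\theta$. Hence

$$
\mathbb E[e^{a\Delta}\mid\text{pilot}]\le24000\,e^{a^2/2+3bD}\qquad\text{for }a^2\le6b=t/500.\tag{2.15}
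$$

We take $a=\pm x$ and use Markov's inequality and Lemma 2.3. For $x^2\le t/500$ this gives

$$
\mathbb P(|\Delta|>x)\le2\cdot8\cdot24000\,e^{-x^2/2}+\tfrac32\,3^{-t}\le c_0e^{-x^2/2}.\tag{2.16}
$$

By (2.6), $|\widehat\mu^{\rm SG}-\alpha^T\mu|\le(|\Delta|+s)\sqrt V$, which proves (2.13).

If $|\Delta|\le s$, then $\alpha^T\mu$ lies in the interval in (2.6), and the error of $\widehat\mu^{\rm SG}$ is at most that of $\widehat\mu^{\rm lin}$. Otherwise the error is at most $2|\Delta|\sqrt V$. By Lemma 2.2 and the Cauchy–Schwarz inequality,

$$
\mathbb E[(\widehat\mu^{\rm SG}-\alpha^T\mu)^2]\le(1+1/t)V+4V\big(\mathbb E[\Delta^4]\,\mathbb P(|\Delta|>s)\big)^{1/2}.
$$

With $a=\pm1$, (2.15) yields $\mathbb P(|\Delta|>12+3bD+y\mid\text{pilot})\le e^{-y}$ for $y\ge0$. Lemma 2.3 then shows that $\mathbb E[\Delta^4]$ is bounded by an absolute constant. Thus (2.14) follows from (2.16). ∎

*Remark* 2.6. The evaluations depend only on $m$ and $t$. One set of evaluations therefore serves every $\alpha$ in the range of $\Psi(m)$. The allocation may also be that of MLMC, MFMC or an approximate control variate.

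## 3. Sample allocation

We define the optimal values of the relaxed and the integer allocation problem,

$$
\Gamma:=\min_{m\in\mathbb R^K_{\ge0},\ \operatorname{Cost}(m)=1}J(m),\qquad J^{\rm SAOB}(p):=\min_{m\in\mathbb N_0^K,\ \operatorname{Cost}(m)\le p}J(m).
$$

The first minimum is attained because $J$ is lower semicontinuous by (2.1). Since $J(\lambda m)=J(m)/\lambda$, the relaxed optimum with cost $p$ has $J(m)=\Gamma/p$. The second minimum is the variance of the SAOB when $\operatorname{Cov}(Z)=C$. By [19, Theorem 3.2], no linear unbiased estimator with cost at most $p$ has a smaller variance.

### 3.1. Variance of the SAOB

The linear part of our construction already shows how large this minimal variance is.

**Theorem 3.1.** *For every integer $t\ge1$ and every $p>(t+1)W$,*

$$
\frac\Gamma p\le J^{\rm SAOB}(p)\le\Big(1+\frac1t\Big)\frac{\Gamma}{p-(t+1)W}.
$$

*Proof.* The first inequality holds because integer allocations are feasible in the relaxed problem. For the second, let $\operatorname{Cov}(Z)=C$, and apply Lemma 2.2 to the relaxed optimum with cost $p-(t+1)W$. For each outcome of $(k_1,\dots,k_n)$, the estimator $\widehat\mu^{\rm lin}$ is linear and unbiased and costs at most $p$. Its conditional variance is thus at least $J^{\rm SAOB}(p)$. Averaging over the outcomes proves the claim. ∎

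For $p=\tau W$ and $t=\lfloor\sqrt\tau\rfloor$ the relative gap is at most $2/\sqrt\tau+\mathcal O(1/\tau)$, uniformly in $L$. Rounding up gives a gap of order $L/\tau$, which is smaller only when $\tau$ is at least of order $L^2$.

Theorem 3.1 also describes small budgets. For a set of models $Q$ that contains the support of $\alpha$, let $\Gamma_Q$ and $W_Q$ be the values of $\Gamma$ and $W$ when only the models in $Q$ are available.

**Corollary 3.2** (Cost of the SAOB). *For $\varepsilon>0$ let $p(\varepsilon)$ be the smallest budget with $J^{\rm SAOB}(p)\le\varepsilon^2$. Then*

$$
\min_Q\max\{\Gamma_Q/\varepsilon^2,W_Q\}\le p(\varepsilon)\le4\min_Q\max\{\Gamma_Q/\varepsilon^2,W_Q\}.
$$

*Proof.* An integer allocation with $J(m)\le\varepsilon^2$ that uses exactly the models in $Q$ costs at least $W_Q$ and at least $\Gamma_Q/\varepsilon^2$. Conversely, Theorem 3.1 for the models in $Q$ with $t=1$ shows that the budget $2\Gamma_Q/\varepsilon^2+2W_Q$ suffices. ∎

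Up to this factor, the integer constraint amounts to paying once for each model that is used.

### 3.2. Optimal deviations

We now combine Theorem 2.5 with the relaxed optimum to obtain the main result.

**Theorem 3.3.** *There is an absolute constant $c$ with the following property. Let $L$, the costs $w_\ell>0$, the vector $\alpha\neq0$ and the positive definite matrix $C$ be arbitrary. Let $\eta\in(0,1]$ and $p\ge cW/\eta^2$. Then $m$, $t$ and $s$ can be chosen such that $\widehat\mu^{\rm SG}$ has budget $p$ and satisfies the following for every distribution in $\mathcal P$.*

*(i) The mean square error is bounded by*

$$
\mathbb E[(\widehat\mu^{\rm SG}-\alpha^T\mu)^2]\le(1+\eta)\,\Gamma/p\le(1+\eta)\,J^{\rm SAOB}(p).
$$

*(ii) For every $\delta\in(0,1)$ with $\log(1/\delta)\le\eta p/(cW)$, with probability at least $1-\delta$,*

$$
|\widehat\mu^{\rm SG}-\alpha^T\mu|\le\Big(\sqrt{2\log(1/\delta)}+c\sqrt{\log(2/\eta)}\Big)\sqrt{(1+\eta)\Gamma/p}.
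$$

*Proof.* Let $\tau:=p/W$, $t:=\lfloor\eta\tau/8\rfloor$ and $s:=2\sqrt{\log(8c_1/\eta)}$. If $c$ is large, then $t+1\le\eta\tau/4$ and $t\ge\eta\tau/16\ge c/(16\eta)$. Consequently, for large $c$, we have $t\ge3000$, $1/t\le\eta/8$ and $s^2\le32c_1/\eta\le t/500$.

Let $m$ be the relaxed optimum with cost $p-(t+1)W$. Then $V\le\Gamma/((1-\eta/4)p)$. By (2.14), the mean square error is at most $(1+\eta/4)V\le(1+\eta)\Gamma/p$, which is (i).

For (ii) let $x:=\sqrt{2\log(1/\delta)}+\sqrt{2\log c_0}$. Then $c_0e^{-x^2/2}\le\delta$. Moreover, for large $c$,

$$
x^2\le4\log(1/\delta)+52\le64t/c+52\le t/500.
$$

Hence (2.13) applies. Finally, $s+\sqrt{2\log c_0}\le c\sqrt{\log(2/\eta)}$ for large $c$. ∎

## 4. Lower bounds

In this section we show that the factor $\Gamma$, the leading constant $\sqrt2$ and both conditions on the budget in Theorem 3.3 cannot be improved, the last two up to constants. Let $\Phi$ denote the standard normal distribution function.

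### 4.1. Adaptive estimators

The following bound uses a classical argument: adaptation does not help under a Gaussian prior (see [17]). For fixed allocations its first part is [3, Theorem 2].

**Theorem 4.1.** *Every estimator $\widehat\mu$ with budget $p$ satisfies, for all $\varepsilon>0$,*

$$
\sup_{\mathcal P}\mathbb E[(\widehat\mu-\alpha^T\mu)^2]\ge J^{\rm SAOB}(p),\qquad\sup_{\mathcal P}\mathbb P(|\widehat\mu-\alpha^T\mu|>\varepsilon)\ge2\Phi\big(-\varepsilon/\sqrt{J^{\rm SAOB}(p)}\big).
$$

*Proof.* Let $Z\sim N(\mu,C)$ with the prior $\mu\sim N(0,\kappa^{-1}I)$, and condition on the seed. We may assume that no pair $(i,\ell)$ is selected twice. The likelihood of a run is the product of the conditional densities of the observed values, since each selection is determined by the earlier values.

We collect the factors that belong to the same input. If the models evaluated at this input form the group $S^k$, their product is the density of $N(R^k\mu,C^k)$. Hence the posterior is Gaussian with precision $\kappa I+\Psi(m)$, where $m$ is the integer allocation realized in the run. The posterior variance of $\alpha^T\mu$ is at least

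$$
J_\kappa:=\min_{m\in\mathbb N_0^K,\ \operatorname{Cost}(m)\le p}\alpha^T(\kappa I+\Psi(m))^{-1}\alpha.
$$

Any output therefore has posterior mean square error at least $J_\kappa$, and it misses by more than $\varepsilon$ with posterior probability at least $2\Phi(-\varepsilon/\sqrt{J_\kappa})$. The minimum is over a finite set, so $J_\kappa\to J^{\rm SAOB}(p)$ as $\kappa\to0$. ∎

Let $p(\varepsilon,\delta)$ be the infimum of the budgets for which some estimator has error at most $\varepsilon$ with probability at least $1-\delta$ for every distribution in $\mathcal P$. Let $z_\delta:=\Phi^{-1}(1-\delta/2)$.

**Corollary 4.2** (Complexity). *For all $\varepsilon>0$ and $\delta\in(0,1)$,*

$$
z_\delta^2\,\frac\Gamma{\varepsilon^2}\le p(\varepsilon,\delta)\le2\log(c_0/\delta)\Big(\frac\Gamma{\varepsilon^2}+501\,W\Big).
$$

*In particular, $p(\varepsilon,\delta)=(2+o(1))\,\Gamma\varepsilon^{-2}\log(1/\delta)$ as $\delta\to0$ and $\varepsilon^2W/\Gamma\to0$, uniformly in $L$, $C$, $\alpha$ and the costs.*

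*Proof.* The lower bound follows from Theorem 4.1 and $J^{\rm SAOB}(p)\ge\Gamma/p$. For the upper bound let $x^2:=2\log(c_0/\delta)\ge25$. Apply (2.13) with $s=0$, $t=\lceil500x^2\rceil$ and the relaxed optimum with cost $x^2\Gamma/\varepsilon^2$, and note that $t+1\le501x^2$. The last claim uses $z_\delta^2\sim2\log(1/\delta)$. ∎

### 4.2. Size of the budget

We next show that the gap $2/\sqrt\tau$ in Theorem 3.1 is sharp. In the example below the target is an average of many signals. One signal is cheap to observe, but observing many signals at the same input costs almost as much as observing all of them.

**Theorem 4.3.** *Let $\tau\ge1$. Then*

$$
\sup\frac{J^{\rm SAOB}(\tau W)}{\Gamma/(\tau W)}\ge\frac{\tau}{(\sqrt{\tau+2}-1)^2},
$$

*where the supremum is over all $L$, costs, vectors $\alpha\neq0$ and positive definite $C$. As $\tau\to\infty$, the supremum equals $1+2/\sqrt\tau+\mathcal O(1/\tau)$.*

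*Proof.* The second claim follows from the first and Theorem 3.1. To prove the first, let $q$ be a large integer, $d:=q^2$, $\rho:=q^{-1/3}$ and $\sigma>0$. Terms $o(1)$ refer to $q\to\infty$ with $\tau$ fixed. They are uniform over all allocations with cost at most $\tau W$.

*Step 1: the models.* Let $\pi$ be the product distribution on $\{0,\dots,q\}^d$ whose coordinates equal $0$ with probability $1-1/q$ and each other value with probability $q^{-2}$. For each $g\in\{0,\dots,q\}^d$ there is a model $B_g$ with cost $\pi(g)$. In addition there are the models

$$
Y_k:=X_k+\sigma\sum_gg_kB_g,\qquad k=1,\dots,d,
$$

each with cost $q^{-3}$. The $B_g$ are independent with variance one. The vector $X$ is independent of them and has covariance $\Sigma:=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$. The resulting matrix $C$ is positive definite, and $W=1+1/q$. We define $\alpha$ by

$$
\alpha^TZ=\frac1d\sum_k\Big(Y_k-\sigma\sum_gg_kB_g\Big)=\frac1d\sum_kX_k.
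$$

The group $\{Y_k\}\cup\{B_g:g_k\ne0\}$ costs $q^{-1}+q^{-3}$ and determines $X_k$. One sample of each of these $d$ groups gives a linear unbiased estimator with variance $1/d$. Hence

$$
\Gamma\le q^{-1}+q^{-3}.\tag{4.1}
$$

*Step 2: the cost of a group.* For a group $S$ define the subspace

$$
N(S):=\{a\in\mathbb R^d:\ a^Tg=0\text{ for all }g\text{ with }B_g\notin S\}.
$$

Let $A(S)$ be the union of the supports of its elements, and let $r(S):=|A(S)|$. A generic $a\in N(S)$ has support $A(S)$, and $S$ contains every $B_g$ with $a^Tg\neq0$.

Under $\pi$, the vector $g$ has a nonzero coordinate in $A(S)$ with probability $1-(1-1/q)^{r(S)}\ge r(S)/(r(S)+q)$. Condition on the support of $g$ and on all coordinates except one such coordinate. At most one of its $q$ equally likely values gives $a^Tg=0$. Thus the cost $w(S)$ of $S$ satisfies

$$
w(S)\ge\Big(1-\frac1q\Big)\frac{r(S)}{r(S)+q}.\tag{4.2}
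$$

*Step 3: an integer allocation.* Fix $m\in\mathbb N_0^K$ with cost at most $\tau W$. Call a sample with group $S$ *small* if $r(S)\le q^{2/3}$, and *large* otherwise. Let $p_1$ and $p_2$ be the total costs of the small and the large samples. Let $A_0$ be the union of the sets $A(S)$ over the small samples. By (4.2) there are $\mathcal O(q^{1/3})$ large samples, and

$$
|A_0|\le\sum_{\rm small}r(S)\le(1+o(1))\,qp_1.\tag{4.3}
$$

Since $\min\{r,|A_0|\}\le(|A_0|+q)\,r/(r+q)$ for all $r\ge0$, (4.2) and (4.3) also give

$$
\sum_{\rm large}|A(S)\cap A_0|\le(1+o(1))\,q(p_1+1)p_2.\tag{4.4}
$$

*Step 4: a test vector.* Let $h:=p_2/(1+p_2)$. Set $\theta_k:=h$ for $k\in A_0$ and $\theta_k:=1$ otherwise. Let $\zeta\in\mathbb R^L$ have entry $\theta_k$ at $Y_k$ and entry zero at each $B_g$. Then $\alpha^T\zeta\ge1-|A_0|/d=1-o(1)$.

A sample with group $S$ contributes $\max_\beta(2\beta^T\zeta-\beta^TC\beta)$ to $\zeta^T\Psi(m)\zeta$, where $\beta$ is supported in $S$. Let $a$ be the vector of coefficients of $\beta$ at $Y_1,\dots,Y_d$. The contribution is then at most

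$$
\max_{a\in\mathbb R^d}\Big(2a^T\theta-a^T\Sigma a-\sigma^2\sum_{g:\,B_g\notin S}(a^Tg)^2\Big).
$$

As $\sigma\to\infty$, this converges to the maximum of $2a^T\theta-a^T\Sigma a$ over $N(S)$, because $\Sigma$ is positive definite. The limit is at most the maximum over all $a$ supported in $A(S)$.

For a small sample, $\theta=h$ on $A(S)$. With $r=r(S)$, that maximum is $h^2r/(1+(r-1)\rho)\le h^2r$. For a large sample we write

$$
2a^T\theta-a^T\Sigma a=\big[2a^T\mathbf 1-\rho(a^T\mathbf 1)^2\big]+\Big[-2(1-h)\sum_{k\in A_0}a_k-(1-\rho)a^Ta\Big].
$$

The first bracket is at most $1/\rho$, and the second is at most $(1-h)^2|A(S)\cap A_0|/(1-\rho)$. The terms $1/\rho$ add up to $\mathcal O(q^{2/3})$. By (4.3) and (4.4),

$$
\limsup_{\sigma\to\infty}\frac{\zeta^T\Psi(m)\zeta}q\le(p_1+1)\big(h^2+(1-h)^2p_2\big)+o(1)=\frac{(p_1+1)p_2}{1+p_2}+o(1).
$$

Put $y:=1+p_2$. Since $p_1+p_2\le\tau+o(1)$, the right-hand side is at most

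$$
\tau+3-y-\frac{\tau+2}y+o(1)\le(\sqrt{\tau+2}-1)^2+o(1).
$$

Scaling $\zeta$ in (2.1) shows that $J(m)\ge(\alpha^T\zeta)^2/(\zeta^T\Psi(m)\zeta)$. The set of feasible allocations is finite and does not depend on $\sigma$. For each $q$ we can therefore choose $\sigma$ so large that

$$
J^{\rm SAOB}(\tau W)\ge\frac{1-o(1)}{q\,(\sqrt{\tau+2}-1)^2}.
$$

Together with (4.1) and $W\to1$, this proves the claim. ∎

For $\tau\ge1$ the bound in Theorem 4.3 is at least $1+(\tau+2)^{-1/2}$. By Theorem 4.1, no estimator can therefore satisfy Theorem 3.3 (i) for all model families at the budget $p=\tau W$ unless $\tau\ge\eta^{-2}-2$.

### 4.3. Range of confidence levels

The restriction on $\delta$ is already needed for one model, as a standard two-point argument shows.

**Proposition 4.4.** *Let $L=1$ and $C=w_1=\alpha=1$, and let $p$ be an even positive integer. Every estimator with budget $p$ satisfies*

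$$
\sup_{\mathcal P}\mathbb P(|\widehat\mu-\mu|\ge\varepsilon)\ge\frac{(1+\varepsilon^2)^{-p/2}}{2(p+1)}\qquad\text{for all }\varepsilon>0.
$$

*Proof.* Consider the two distributions on $\{\pm\sqrt{1+\varepsilon^2}\}$ with means $\pm\varepsilon$. Both have variance one. The estimator is a function of $p$ independent values and the seed. A sequence with $p/2$ values of each sign has probability $(4(1+\varepsilon^2))^{-p/2}$ under both distributions, and there are at least $2^p/(p+1)$ such sequences. On each of them the error is at least $\varepsilon$ for one of the two distributions. ∎

Fix $\eta$ and let $\delta=\exp(-\eta p/W)$ in this example. As $p\to\infty$, the radius in Theorem 3.3 (ii) tends to $\sqrt{2\eta(1+\eta)}$. Since $1+2\eta+2\eta^2<e^{2\eta}$, there is an $\varepsilon$ above this limit with $\log(1+\varepsilon^2)<2\eta$. By Proposition 4.4, every estimator then violates the bound in (ii) for large even $p$. The admissible range of $\log(1/\delta)$ is thus optimal up to the constant $c$.

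## 5. Comparison to other estimators

### 5.1. Best linear unbiased estimators

For the BLUE, and hence for the SAOB, Chebyshev's inequality has the correct order. For the sample mean this is shown in [2, Proposition 6.2].

**Proposition 5.1.** *Let $m$ be an integer allocation with $J(m)<\infty$ that uses $K'$ groups. For every $x\ge1$ there is a distribution with covariance $C$ under which the error of the BLUE exceeds $x\sqrt{J(m)}$ with probability at least $1/(5K'x^2)$.*

*Proof.* The BLUE is the sum of $(\gamma^k)^TZ$ over the $m^k$ samples of each group $S^k$. By (2.2), some group satisfies $m^kv\ge J(m)/K'$, where $v:=(\gamma^k)^TC\gamma^k$. Let $q:=v/(x^2J(m))\le1$ and $Z:=q^{-1/2}BN$. Here $B$ is a Bernoulli variable with mean $q$, and $N\sim N(0,C)$ is independent of $B$.

Given all Bernoulli variables, the error is a centered Gaussian. Its variance is at least $x^2J(m)$ if $B=1$ for some sample of the chosen group. The probability in question is therefore at least

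$$
2\Phi(-1)\big(1-e^{-1/(K'x^2)}\big)\ge\frac{2\Phi(-1)(1-1/e)}{K'x^2}\ge\frac1{5K'x^2}.
$$

∎

### 5.2. Median of independent estimators

The usual remedy is to take the median of order $\log(1/\delta)$ independent copies of the SAOB. This gives the correct order in $\delta$, but the number of copies depends on $\delta$, and the leading constant is lost. Even for Gaussian outputs, the median of many copies has asymptotically $\pi/2$ times the variance of their average.

### 5.3. Summary

Table 1 collects the worst-case errors over $\mathcal P$ under the assumptions of Theorem 3.3. The entries for the SAOB follow from Theorems 3.3 and 4.1, Chebyshev's inequality and Proposition 5.1.

| Estimator | Mean square error, in units of $\Gamma/p$ | Error at confidence $1-\delta$, in units of $\sqrt{\Gamma/p}$ |
|---|---|---|
| SAOB | between $1$ and $1+\eta$ | between $(5K\delta)^{-1/2}$ and $((1+\eta)/\delta)^{1/2}$, for $\delta<1/(5K)$ |
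| $\widehat\mu^{\rm SG}$ | at most $1+\eta$ | at most $\sqrt{1+\eta}\,\big(\sqrt{2\log(1/\delta)}+c\sqrt{\log(2/\eta)}\big)$ |
| Any estimator | at least $1$ | at least $z_\delta\sim\sqrt{2\log(1/\delta)}$ |

Table 1: Worst-case errors at budget $p$.

## 6. Conclusions

The constant $\Gamma$ that describes the best linear unbiased multilevel estimator also determines the optimal error at high confidence. Given a bound for the covariance matrix, one estimator is nearly optimal in both senses, among all estimators with the same budget. The required number of joint evaluations has order $\eta^{-2}+\eta^{-1}\log(1/\delta)$ for any number of models, and this order is optimal in the worst case.

The result has limitations. The estimator is in general biased, and it needs a solution of the relaxed allocation problem. Our absolute constants are large and have not been optimized, so the deviation bounds are mainly of theoretical interest. Some information on the covariance is indispensable for an estimator that serves many confidence levels, even for one model [6, Theorem 3.2]. It would be useful to combine the construction with covariance estimation as in [7], under stronger moment assumptions, and to determine $p(\varepsilon,\delta)$ when $\Gamma/\varepsilon^2$ is small compared with $W$.
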